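# A Model-theoretic Dichotomy for Equality-free Extensions of Frontier-guarded TGDs

Claude

*Autonomous unpublished manuscript*

## Abstract

Which existential rules can be added to arbitrary frontier-guarded TGDs without losing decidability? We answer this question for every finite set Σ of equality-free rules, allowing recursion, disjunction, constants and negative constraints. Query answering stays decidable iff Σ is preserved under the union of two isomorphic copies of a model, iff Σ is equivalent to a set of clique-guarded rules. In every other case it is undecidable for a fixed set of frontier-guarded TGDs and a fixed atomic query. The dichotomy holds over arbitrary structures and over finite structures.

With equality we settle a restricted case: weakly acyclic sets of constant-free TGDs and EGDs, added to clique-guarded rules, over arbitrary structures. There the decidable cases go beyond clique-guardedness.

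## 1 Introduction

Query answering under tuple-generating dependencies (TGDs) is undecidable [Beeri and Vardi, 1981]. Many restrictions restore decidability, but most are fragile, since the union of two admissible rule sets need not be admissible. Frontier-guarded TGDs [Baget et al., 2011] do not have this defect. It is therefore natural to ask what can be added to them. Particular axioms, such as transitivity and cross products, have been examined one at a time.

Zhang, Zhang and Jiang [2020] showed that linear, guarded and frontier-guarded TGDs are each captured by preservation under a kind of union. They suggested that such properties explain the good behaviour of these languages and might lead to new decidable ones. We prove an exact form of this suggestion: for equality-free extensions of frontier-guarded TGDs, *decidability is itself a union preservation property*.

We fix a single theory Σ, which may not be renamed, relativized or taken apart. The main difficulty is that its rules can interfere with each other. For instance, the witnesses of
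$$P(x)\wedge Q(y)\to\exists z\,(R(x,z)\wedge R(y,z))$$
can serve as the cells of a grid. If Σ also contains $R(x,z)\wedge P(x')\to R(x',z)$, then every witness is attached to every row, and this grid is lost. We show that some grid always survives unless Σ is equivalent to clique-guarded rules. It comes from the shortest connection that Σ is forced to create.

Our results are as follows.

- A finite set Σ of equality-free rules is equivalent to clique-guarded rules iff it is preserved under the union of two copies of a model (Theorem 4).
- Exactly in that case, Σ can be added to all frontier-guarded TGDs with decidable query answering (Theorem 6). Both results also hold over finite structures.
- For weakly acyclic constant-free TGDs and equality-generating dependencies (EGDs), we give a corresponding criterion for adding them to clique-guarded rules over arbitrary structures (Theorem 11).

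As an application, we determine the complexity of testing the equality-free criterion (Theorem 12).

## 2 Preliminaries

### 2.1 Notations and Conventions

Signatures consist of relation symbols and constants. There is no unique name assumption. A *CQ* is an existentially quantified conjunction of relational atoms, and a *UCQ* is a finite, possibly empty, disjunction of CQs. Two variables are *neighbours* in a formula if some atom of it contains both.

A substructure $\mathcal A$ of $\mathcal B$ is a *retract* if some homomorphism from $\mathcal B$ to $\mathcal A$ fixes $A$ pointwise. We write $\vDash_{\rm fin}$ for entailment over finite structures. A statement containing "[finite]" or "[fin]" is asserted twice, once with all such brackets and once with none.

### 2.2 Existential Rule Languages

A *rule* is a sentence
$$\forall\bar x\,(\phi\to\psi_1\vee\dots\vee\psi_n),\qquad n\ge0,$$
where $\phi$ is a possibly empty conjunction of relational atoms and each $\psi_i$ is a CQ. Rules are thus the equality-free generalized dependencies of Zhang et al.

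A *TGD* is a rule with $n=1$ whose universal variables all occur in $\phi$. Its *frontier* consists of the free variables of $\psi_1$. It is *frontier-guarded* if one atom of $\phi$ contains the frontier. An *EGD* has the form $\phi\to x=y$. Rules and EGDs are preserved under retracts and unions of chains. TGDs and EGDs are also preserved under direct products.

A rule is *clique-guarded* if, for each $i$, any two distinct free variables of $\psi_i$ are neighbours in $\phi$. Every frontier-guarded TGD is clique-guarded.

A *database* is a finite set of ground relational atoms. *[Finite] query answering* for Σ asks whether $D\cup\Sigma\vDash_{[\rm fin]}q$, given a database $D$ and a Boolean UCQ $q$. If the two versions always agree, Σ is *finitely controllable*.

**Theorem 1** ([Bárány, ten Cate and Segoufin, 2015]). *Finite sets of clique-guarded rules are finitely controllable. Query answering is decidable with such a set as part of the input.*

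The cited result is that clique-guarded negation logic is decidable and has the finite model property. This logic expresses the rules, the database and the negated query.

Constants can be removed in the usual way. Fix which constants are equal, and check directly the structures in which every element is named. For the other structures, treat a relation with constants in some positions as a new relation on the unnamed elements, and expand the quantifiers accordingly. Variables that were neighbours remain so.

## 3 Model-theoretic Characterizations

### 3.1 Clique-guarded Rules

Let $X\subseteq A$ contain the interpretations of all constants in $\mathcal A$. Let $\mathcal A'$ be a copy of $\mathcal A$, under an isomorphism fixing $X$ pointwise, with $A\cap A'=X$. We call $\mathcal A\cup\mathcal A'$ the *double of $\mathcal A$ over $X$*. It retracts onto each of its two copies.

We say that Σ is *preserved under doubling [in the finite]* if the double of every [finite] model over every such finite set is a model. This is the two-copy version of the isomorphic unions of Zhang et al.

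**Proposition 2.** *If a structure satisfies a clique-guarded rule, then so does each of its doubles.*

*Proof.* Project a match of the body to $\mathcal A$, where some $\psi_i$ holds. No fact of the double meets both $A\setminus X$ and $A'\setminus X$. So the original match sends all free variables of $\psi_i$ into one copy, and $\psi_i$ holds there. ∎

**Example 3.** Transitivity is not preserved under doubling: double a three-element strict order over its middle element. The clique-guarded TGD
$$E(x,y)\wedge E(y,z)\wedge E(z,x)\to T(x,y,z)$$
is preserved. It fails in a union of three copies that each contribute one edge of a triangle.

**Theorem 4.** *A finite set Σ of rules is equivalent to a finite set of clique-guarded rules [over finite structures] iff it is preserved under doubling [in the finite]. If Σ consists of TGDs, the equivalent set can be chosen to consist of TGDs.*

The proof needs two notions. The first measures how far Σ is from being clique-guarded.

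Let $\sigma\in\Sigma$ have body $\phi$. A *specialization* of σ is obtained from one of its head disjuncts by replacing some, possibly none, of the existential variables with universal variables of σ or constants of Σ. There are finitely many specializations.

A *bridge of length $l\ge1$* in a specialization η is a sequence $y,w_1,\dots,w_{l-1},z$ such that

- $y$ and $z$ are distinct universal variables that are not neighbours in $\phi$;
- the $w_i$ are existential variables of η;
- consecutive members are neighbours in η.

Call η *$d$-wide* if it has no bridge of length less than $d$. Obtain $\Sigma^d$ by replacing the head of each rule with the disjunction of its $d$-wide specializations. Then $\Sigma^1$ is equivalent to Σ, and $\Sigma^{d+1}\vDash\Sigma^d$. For large $d$ only the specializations without bridges remain. We denote the resulting set by $\Sigma^\infty$.

A CQ is the conjunction of its components, where atoms sharing an existential variable belong to the same component. If there is no bridge, the free variables of each component are pairwise neighbours in $\phi$. By distributivity, $\Sigma^\infty$ is equivalent to a finite set of clique-guarded rules.

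The second notion describes an approximate grid. A *link* for a theory Σ [in the finite] consists of an entailment
$$\Sigma\vDash_{[\rm fin]}\ \alpha(\bar x,\bar y)\wedge\beta(\bar x,\bar z)\to\nu(\bar x,\bar y,\bar z)\vee\exists\bar w\,\pi(\bar x,\bar y,\bar z,\bar w)$$
and a tuple $\bar u$ of variables that occur together in one atom of π. Here α and β are CQs, ν is a UCQ, and π is a conjunction of relational atoms.

An *$n$-array* in a model consists of a tuple $\bar e$, rows $\bar a_1,\dots,\bar a_n$ and columns $\bar b_1,\dots,\bar b_n$, not necessarily distinct, such that
$$\alpha(\bar e,\bar a_i)\wedge\beta(\bar e,\bar b_j)\wedge\neg\nu(\bar e,\bar a_i,\bar b_j)\qquad\text{for all }i,j.$$
A tuple *serves* $(i,j)$ if it is the value of $\bar u$ in some match of π at $(\bar e,\bar a_i,\bar b_j)$. Its *load* is the number of row indices plus the number of column indices that occur in the pairs it serves.

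The link is *sparse* if there is an $s$ such that, for every $n$, some [finite] model of Σ has an $n$-array with all loads at most $s$.

**Lemma 5.** *Let Σ be a finite set of rules with $\Sigma\nvDash_{[\rm fin]}\Sigma^\infty$. Then Σ has a sparse link [in the finite] and is not preserved under doubling [in the finite].*

*Proof.* Let $d\ge1$ be greatest with $\Sigma\vDash_{[\rm fin]}\Sigma^d$. There are a rule $\sigma\in\Sigma$, a [finite] model $\mathcal A$ of Σ, and an assignment $g$ that satisfies the body $\phi$ of σ but no $(d+1)$-wide specialization. Keeping σ fixed, choose $(\mathcal A,g)$ so that the set $H$ of satisfied specializations is minimal under inclusion. The set $H$ is nonempty because $\mathcal A\models\sigma$.

Let ν be the disjunction of the specializations outside $H$. Let $\eta=\exists\bar w\,\pi$ be a member of $H$ with the fewest existential variables. By the minimality of $H$,
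$$\Sigma\vDash_{[\rm fin]}\phi\to\nu\vee\eta.\tag{1}$$
Let $Y\subseteq A$ consist of the values of $g$ and of the constants. Then
$$\text{no witness for }\eta\text{ under }g\text{ has an entry in }Y,\tag{2}$$
since such an entry would give a member of $H$ with fewer existential variables.

As η is not $(d+1)$-wide, it has a bridge $y,w_1,\dots,w_{l-1},z$ with $l\le d$. Let $\bar x$ list the other universal variables. Since $y$ and $z$ are not neighbours in $\phi$, we can write $\phi=\alpha(\bar x,y)\wedge\beta(\bar x,z)$. Put $\bar u=(y,z)$ if $l=1$, and $\bar u=w_1$ otherwise. With (1), this defines a link.

We now construct models with small loads. Fix $n$, and let $T$ be the disjoint union of $n$ row indices and $n$ column indices. Let $k\ge1$ bound the number of universal variables in each rule of Σ. A *label* is a function $\ell:T\to\{0,\dots,d\}$ such that
$$|\{t:\ell(t)\le j\}|\le k^j\qquad\text{for all }j<d.\tag{3}$$
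Think of $\ell(t)$ as a distance from row or column $t$, truncated at $d$. Two labels are *compatible* if they differ by at most 1 at every $t$. An additional symbol $*$ is compatible with everything.

Define $\mathcal B$ as follows.

- Its elements are the pairs $(a,\ell)$ with $a\in A$ and $\ell$ a label, together with the pairs $(a,*)$ with $a\in Y$.
- A constant $c$ denotes $(c^{\mathcal A},*)$.
- A tuple is in $R^{\mathcal B}$ iff its first coordinates form a tuple of $R^{\mathcal A}$ and its second coordinates are pairwise compatible.

The first projection is a homomorphism to $\mathcal A$. If $\mathcal A$ is finite, then so is $\mathcal B$.

*Claim.* $\mathcal B\models\Sigma$.

Take a match of a rule body $\phi'$ in $\mathcal B$. For each universal variable $x$, let $\ell_x$ be the second coordinate of its value. Since $\mathcal A\models\Sigma^d$, the projected match satisfies a $d$-wide specialization $\eta'$ of this rule. Choose witnesses in $\mathcal A$. It suffices to label them so that neighbours in $\eta'$ are compatible.

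For universal $x$ and existential $w$, let $\operatorname{dist}(x,w)$ be the least length of a path of neighbours in $\eta'$ from $x$ to $w$ whose members after $x$ are all existential. It is $\infty$ if there is no such path. Put
$$\ell_w(t)=\min\bigl(\{d\}\cup\{\ell_x(t)+\operatorname{dist}(x,w):\ell_x\ne *\}\bigr).$$
If $\ell_w(t)\le j<d$, then $j\ge1$ and $\ell_x(t)\le j-1$ for some $x$. There are at most $k\cdot k^{j-1}$ such $t$, so $\ell_w$ is a label.

Constants, and variables carrying $*$, cause no conflict. Three kinds of neighbours remain.

1. *Two existential variables.* Their distances from each $x$ are both infinite or differ by at most 1. Hence their labels are compatible.
2. *Two distinct universal variables.* If $d=1$, all labels are compatible. If $d>1$, the variables are neighbours in $\phi'$, so their labels are compatible because $\phi'$ is matched in $\mathcal B$.
3. *A universal $x$ and an existential $w$.* Clearly $\ell_w(t)\le\ell_x(t)+1$. The inequality $\ell_x(t)\le\ell_w(t)+1$ is immediate if $\ell_w(t)+1\ge d$. Otherwise $\ell_w(t)=\ell_{x'}(t)+\operatorname{dist}(x',w)$ for some $x'$ with $\operatorname{dist}(x',w)+1<d$. As $\eta'$ is $d$-wide, $x'$ equals $x$ or is its neighbour in $\phi'$. Thus $\ell_x(t)\le\ell_{x'}(t)+1\le\ell_w(t)$.

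This proves the claim.

Let $\ell^t$ be the label with value $0$ at $t$ and $d$ elsewhere. For a row index $i$ and a column index $j$, put
$$a_i=(g(y),\ell^i),\qquad b_j=(g(z),\ell^j).$$
Let $\bar e$ be $g(\bar x)$ with $*$ attached to every entry. Then $\alpha(\bar e,a_i)$ and $\beta(\bar e,b_j)$ hold. Projecting to $\mathcal A$ shows that $\nu(\bar e,a_i,b_j)$ fails. So we have an $n$-array.

If $l=1$, every load is at most 2, since the $a_i$ are distinct and the $b_j$ are distinct. Suppose $l\ge2$, and consider a match of π for $(i,j)$. By (2), no element on the bridge carries $*$. Compatibility along the bridge shows that the label $\ell$ at $w_1$ satisfies
$$\ell(i)\le1\le d-1,\qquad \ell(j)\le l-1\le d-1.$$
By (3), every load is at most $k^{d-1}$. Hence the link is sparse.

Finally, double $\mathcal B$ over $Y\times\{*\}$. Take a row $a_i$ in the first copy and a column $b_j'$ in the second. At $(\bar e,a_i,b_j')$, the formula $\phi$ holds and ν fails. If the double satisfied Σ, then η would hold there by (1). By (2), the bridge would pass from one copy to the other without meeting their intersection, which is impossible. ∎

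*Proof of Theorem 4.* (Only-if) Apply Proposition 2.

(If) By Lemma 5, Σ is equivalent to $\Sigma^\infty$ [over finite structures], and hence to a finite set of clique-guarded rules.

Suppose that Σ consists of TGDs, and let $\phi\to\bigvee_i\eta_i$ belong to $\Sigma^\infty$. The disjunction is nonempty, because the one-element structure with all facts satisfies both Σ and $\phi$. Some $\phi\to\eta_i$ is [finitely] entailed by Σ. Otherwise the product of one [finite] countermodel for each $i$ would refute the disjunction. Splitting that $\eta_i$ into its components gives the required TGDs. ∎

### 3.2 Decidable Extensions of Frontier-guarded TGDs

We can now state the main result.

**Theorem 6.** *For every finite set Σ of rules, the following are equivalent.*

1. *Σ is preserved under doubling [in the finite].*
2. *[Finite] query answering for $\Sigma\cup\Gamma$ is decidable, with a finite set Γ of clique-guarded rules as part of the input.*
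3. *For each finite set Γ of frontier-guarded TGDs, [finite] query answering for $\Sigma\cup\Gamma$ is decidable.*

*Over arbitrary structures, they are also equivalent to:*

4. *For each finite set Γ of frontier-guarded TGDs, $\Sigma\cup\Gamma$ is finitely controllable.*

The remaining ingredient turns bounded loads into an exact grid. It is proved in Appendix A.1.

**Lemma 7.** *Suppose a first-order theory Σ has a sparse link [in the finite]. Then there are a finite set Γ of frontier-guarded TGDs and a nullary atom $\mathit{Goal}$ such that $\{D: D\cup\Sigma\cup\Gamma\vDash_{[\rm fin]}\mathit{Goal}\}$ is undecidable.*

*Proof of Theorem 6.* By Theorems 4 and 1, condition 1 implies condition 2, and over arbitrary structures it implies condition 4. Clearly 2 implies 3. Also 4 implies 3, by searching in parallel for a proof and for a finite countermodel.

If 1 fails, then $\Sigma\nvDash_{[\rm fin]}\Sigma^\infty$ by Proposition 2. Lemmas 5 and 7 show that 3 fails. ∎

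**Corollary 8.** *Let $\mathsf L$ be a class of finite sets of rules that is closed under adding frontier-guarded TGDs. Then every member of $\mathsf L$ has decidable [finite] query answering iff every member is equivalent to a finite set of clique-guarded rules [over finite structures].*

Frontier-guarded TGDs cannot be replaced in Theorem 6 by TGDs with one frontier variable. The latter remain decidable in the presence of transitivity [Amarilli et al., 2018].

The two readings of the theorem classify different sets of rules.

**Example 9.** Let Σ say that $E$ is transitive and irreflexive and that $E(x,y)\to\exists z\,E(y,z)$. Its finite models are those in which $E$ is empty, so it is preserved under doubling in the finite. The double of $(\mathbb N,<)$ over $\{1\}$ is not a model. Hence Σ can be added to all frontier-guarded TGDs for finite query answering, but not for unrestricted query answering.

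### 3.3 Weakly Acyclic TGDs and EGDs

Equality can prevent an element from being copied. Fix a finite set Σ of constant-free TGDs and EGDs. A *key* is a CQ $\delta(\bar x,y)$ such that
$$\Sigma\vDash\delta(\bar x,y)\wedge\delta(\bar x,y')\to y=y'.$$
Each key defines a partial function in every model. A subset of a model is *closed* if it is closed under all these functions. Since keys compose, the *closure* of $X$ consists of $X$ and the values of keys at tuples from $X$. If the double over $X$ is a model, then $X$ is closed, because otherwise some key would take two values.

**Example 10.** Let Σ say that $E$ is symmetric and functional. Doubling an edge over one endpoint violates Σ, so Σ is not equivalent to clique-guarded rules. However, the double over any set closed under $E$ is a model. These are therefore exactly the closed sets, and the closure of $X$ has at most $2|X|$ elements.

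Recall that Σ is *weakly acyclic* [Fagin et al., 2005] if the argument positions of its relations can be ranked by natural numbers as follows. Whenever a frontier variable of a TGD occurs at a body position of rank $r$, its head positions have rank at least $r$, and all positions of existential variables in that head have rank greater than $r$.

**Theorem 11.** *Let Σ be a finite weakly acyclic set of constant-free TGDs and EGDs. Consider query answering over arbitrary structures for $\Sigma\cup\Gamma$, with a finite set Γ of clique-guarded rules as part of the input. This problem is decidable iff, in every model of Σ,*

- *(a) the double over every closed set is a model of Σ, and*
- *(b) every finite set has a finite closure.*

The proof is in Appendix A.2. Failure of (a) yields a sparse link. Given (a), failure of (b) yields an infinite clique with a successor relation. Together, (a) and (b) yield countermodels of finite treewidth. In particular, the theory of Example 10 is on the decidable side.

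## 4 Application: Complexity of Rewritability

The proof of Theorem 4 reduces the criterion to one explicit entailment. This gives a test for whether an ontology can be combined with arbitrary frontier-guarded TGDs.

**Theorem 12.** *Deciding whether a finite set of rules is equivalent to a finite set of clique-guarded rules is RE-complete over arbitrary structures and coRE-complete over finite structures. It is decidable on every class of rule sets for which [finite] query answering is decidable with the rules as input.*

*Proof.* (Membership) By Proposition 2 and Lemma 5, the property is equivalent to $\Sigma\vDash_{[\rm fin]}\Sigma^\infty$, and $\Sigma^\infty$ is computable from Σ. Replacing universal variables with fresh constants turns this entailment into one query answering instance per rule. This gives the upper bounds and the last assertion.

(Hardness) Query answering for TGDs is RE-hard, and its finite version is coRE-hard [Beeri and Vardi, 1981]. Given an instance $(\Sigma_0,D,q)$, let Σ consist of $\Sigma_0$, the rules expressing $D$ and $\neg q$, and transitivity of a fresh symbol $E$.

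If $q$ is [finitely] entailed, then Σ has no [finite] model and is trivially preserved under doubling. Otherwise take a [finite] countermodel. Duplicating elements together with all their facts preserves equality-free sentences, so we may assume it has three unnamed elements. Let $E$ order them strictly. The double over the middle one and the named elements violates Σ. ∎

## 5 Conclusion and Related Work

For equality-free rules, preservation under the union of two copies determines exactly which theories can be added to frontier-guarded TGDs, under both semantics. With equality the classification is incomplete. We leave open embedded dependencies that are not weakly acyclic, dependencies combining equality with disjunction, and the finite version of Theorem 11.

The closest characterization results are those of Zhang et al. [2020] and of Bárány, Benedikt and ten Cate [2018], who identify the TGDs that are equivalent to frontier-guarded ones. The use of head specializations and their components comes from these works, as does the product argument in Theorem 4. Further characterizations by closure and locality properties appear in [Console et al., 2021; Calautti et al., 2025]. For classes closed under substructures, the connection between free amalgamation and cliques is classical; see [Siniora and Solecki, 2017]. Ten Cate and Comer [2023] characterize guarded negation through interpolation. None of these results derives a preservation property from decidability.

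Particular extensions of guarded formalisms have been studied for functionality and transitivity [Grädel, 1999; Gottlob et al., 2013; Amarilli et al., 2018] and for cross products [Bourhis et al., 2017]. General sufficient conditions for decidability are given by Baget et al. [2011] and Feller et al. [2023], and we use their treewidth argument in Theorem 11. Theorem 6 supplies a condition that is also necessary.

The formula for $\ell_w$ in Lemma 5 is a truncated form of McShane's [1934] Lipschitz extension. Condition (b) of Theorem 11 parallels the use of finite algebraic closures by Cherlin, Shelah and Shi [1999].

## A Appendix: Detailed Proofs

### A.1 Proof of Lemma 7

Let $s$ be the least bound witnessing that the link is sparse. Every pair is served, so $s\ge2$. By the minimality of $s$, there is an $m$ such that every $m$-array in every [finite] model of Σ has a tuple of load at least $s$.

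We group rows and columns into blocks $Y=\bar y_1\dots\bar y_m$ and $Z=\bar z_1\dots\bar z_m$. Let $\chi(\bar x,Y,Z,\bar v)$ say that $\bar v$ has load at least $s$ within these blocks. Explicitly, χ is a disjunction over all sets of pairs that together use at least $s$ row and column indices. Each disjunct is the conjunction, over the pairs $(i,j)$ in its set, of $\exists\bar w(\pi\wedge\bar v=\bar u)$ instantiated at $\bar y_i,\bar z_j$. Thus:

> (P1) In every $m$-array in a [finite] model of Σ, some tuple satisfies χ.

Now take an $m(N+1)$-array with all loads at most $s$, and cut it into blocks $A_0,\dots,A_N$ and $B_0,\dots,B_N$. A tuple satisfying χ at $(A_i,B_j)$ exhausts its load there, so it serves no pair outside these blocks. Hence:

> (P2) For each $N$, some [finite] model of Σ has such blocks with each tuple satisfying χ for at most one $(i,j)$.

By (P1), these $A_i$ are pairwise distinct, and so are the $B_j$.

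Fix a deterministic two-counter machine, started in configuration $(q_0,n,0)$, whose sets of accepted and rejected inputs are recursively inseparable. Such a machine exists by [Minsky, 1967].

Use fresh symbols $S_1,S_2$ for successors, $O_1,O_2$ for zeros, $I$ for the input, and $P_q$ for each state $q$. The parameters $\bar x$ are additional arguments of $S_1,S_2,O_1,O_2,I$. They are the same throughout each rule, and we suppress them below. Put
$$\mathit{cell}(Y,Z,\bar v):=\exists Y'Z'\,\bigl(S_1(Y,Y')\wedge S_2(Z,Z')\wedge\chi(Y,Z,\bar v)\bigr).$$
The set Γ contains
$$\begin{aligned}
S_1(Y,Y')&\to\exists Y''\,S_1(Y',Y'')\wedge\textstyle\bigwedge_i\alpha(\bar y_i),\\
S_2(Z,Z')&\to\exists Z''\,S_2(Z',Z'')\wedge\textstyle\bigwedge_j\beta(\bar z_j),\\
S_1(Y,Y')\wedge S_2(Z,Z')\wedge\nu(\bar y_i,\bar z_j)&\to\mathit{Goal}\qquad(i,j\le m),\\
I(Y,Z)\wedge\mathit{cell}(Y,Z,\bar v)&\to P_{q_0}(\bar v),\\
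P_{\rm accept}(\bar v)&\to\mathit{Goal}.
\end{aligned}$$
For each transition from $q$ to $q'$ on the first counter, it also contains
$$P_q(\bar v)\wedge\mathit{cell}(Y,Z,\bar v)\wedge\mu\wedge\mathit{cell}(Y^*,Z,\bar v^*)\to P_{q'}(\bar v^*).$$
Here μ is $S_1(Y,Y^*)$ for an increment, $S_1(Y^*,Y)$ for a successful decrement, and $O_1(Y)\wedge Y=Y^*$ for a successful zero test. The second counter is treated symmetrically.

Split the disjunctions in the bodies, pull out their quantifiers, and eliminate the equalities between variables by substitution. The results are frontier-guarded TGDs. Indeed, every disjunct of χ has an atom containing $\bar u$, and this atom guards the head $P_{q_0}$ or $P_{q'}$.

Using fresh constants for the parameters and the blocks, let $D_n$ consist of
$$O_1(A_0),\quad O_2(B_0),\quad I(A_n,B_0),\quad S_2(B_0,B_1),\quad S_1(A_i,A_{i+1})\ \ (i\le n).$$

Suppose that $n$ is accepted, and that some [finite] model of $D_n\cup\Sigma\cup\Gamma$ falsifies $\mathit{Goal}$. The first two rules extend the blocks to infinite sequences, possibly with repetitions. By the first three rules, each $(A_i,B_j)$ is an $m$-array. By (P1), each has a cell. Induction along the run shows that, for every configuration $(q,i,j)$ reached, all cells at $(A_i,B_j)$ belong to $P_q$. So $\mathit{Goal}$ holds, a contradiction.

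Suppose that $n$ is rejected. Take the model in (P2), with $N$ greater than all counter values of the run. Interpret $S_1$ and $S_2$ as the successor relations on blocks, with a loop on the last block. Interpret $O_1,O_2,I$ exactly as in $D_n$. Let $P_q$ consist of the cells at those $(i,j)$ for which $(q,i,j)$ occurs in the run, and let $\mathit{Goal}$ be false.

Each cell determines its pair, each block determines its index, and the run never reaches the loops. So all rules hold, and we have a [finite] countermodel.

Thus $\{n:D_n\cup\Sigma\cup\Gamma\vDash_{[\rm fin]}\mathit{Goal}\}$ separates two recursively inseparable sets. ∎

### A.2 Proof of Theorem 11

We use the following observation.

> (R) If $\mathcal A$ is a retract of a model $\mathcal B$, then every closed subset of $\mathcal A$ is closed in $\mathcal B$.

Indeed, at a tuple from $A$, the value of a key and its image under the retraction both satisfy the key. They are therefore equal.

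**Claim 1.** *If (a) fails, then Σ has a sparse link.*

*Proof.* Consider doubles of models over closed sets. A formula with parameters in such a double is *forced* if it holds under every homomorphism into a model of Σ.

No equality between distinct elements is forced. By projection, the two elements would have to be the two copies of some $a\notin X$. Compactness would then give a key with value $a$ at a tuple from $X$, although $X$ is closed.

Since (a) fails, some forced CQ is therefore false in its double. Among all doubles over closed sets and all such CQs, choose $\theta=\exists\bar w\,\pi$ with the fewest quantified variables, and then with the fewest atoms. Let its double be $\mathcal F=\mathcal A\cup\mathcal A'$, over $X$.

The parameters of θ meet both $A\setminus X$ and $A'\setminus X$, since otherwise retraction onto one copy would make θ true. Write them as $\bar e,\bar a,\bar b'$, from $X$, $A\setminus X$ and $A'\setminus X$ respectively. By compactness, after enlarging $\bar e$, there are CQs α and β, true of $(\bar e,\bar a)$ and $(\bar e,\bar b)$ in $\mathcal A$, such that $\Sigma\vDash\alpha\wedge\beta\to\exists\bar w\,\pi$.

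Take ν empty. If $\bar w$ is empty, then π is a single atom, and we put $\bar u=(y_1,z_1)$. Otherwise put $\bar u=w_1$. This defines a link.

Skolemize the TGDs by functions of their frontiers, obtaining a universal Horn theory. For a nonempty index set $T$, glue copies $\mathcal A_t$ ($t\in T$) of $\mathcal A$ along $X$. Let $\mathcal U_T$ be the free model of the Skolemized theory over this union.

Maps between index sets induce homomorphisms between these free models. Every model of Σ has a Skolem expansion. It follows that each $\mathcal A_t$ is a retract of $\mathcal U_T$, as is $\mathcal U_S$ for nonempty $S\subseteq T$. It also follows that an equality between elements of two copies holds in $\mathcal U_T$ only if it is forced in their double.

Every element at a position of rank $r$ in a fact of $\mathcal U_T$ is the value of a term of depth at most $r+1$ over the copies. Indeed, by weak acyclicity, keeping only the facts with this property still gives a model, so by freeness no fact is lost. Hence there is an $s$, independent of $T$, such that every element occurring in a fact is generated by at most $s$ copies.

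Let $T$ consist of $n$ row indices and $n$ column indices. The copies $\bar a_i$ and $\bar b_j$ form an $n$-array in $\mathcal U_T$. If $\bar w$ is empty, all loads are at most 2, because different copies of an element outside $X$ remain distinct.

Otherwise, let $u$ serve $(i,j)$, and let $u$ be generated by the copies indexed by $S$, where $|S|\le s$. We show that $i\in S$. By symmetry $j\in S$, so all loads are at most $s$.

Suppose that $i\notin S$. Then $\mathcal M=\mathcal U_{T\setminus\{i\}}$ contains $u$ and $\mathcal A_j$, and $X$ is closed in $\mathcal M$ by (R). Form the double $\mathcal M\cup\mathcal M'$ over $X$. Let $\bar a^\circ$ be the copy of $\bar a$ in $\mathcal A_j'\subseteq\mathcal M'$. Let $\theta_u$ be $\theta(\bar e,\bar a^\circ,\bar b_j)$ with $w_1$ replaced by the parameter $u$.

The formula $\theta_u$ is forced. To see this, let $h$ map the double into a model $\mathcal C$. Pair $h$ with the projection onto $\mathcal M$, obtaining a homomorphism $h^+$ into the model $\mathcal C\times\mathcal M$ that is injective on $M$.

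Choose Skolem functions on the product that agree with those of $\mathcal M$ on $h^+(M)$. This is possible because a body match in the product projects to one in $\mathcal M$. Now map $\mathcal A_i$ onto $\mathcal A_j'$, include the other copies in $\mathcal M$, and apply $h^+$. By freeness this extends to a homomorphism on $\mathcal U_T$, which agrees with $h^+$ on $M$. It carries the match of π through $u$ to a match of $\theta_u$. Projecting to $\mathcal C$ shows that $\theta_u$ holds under $h$.

Since $\theta_u$ has fewer quantified variables than θ, it is true in $\mathcal M\cup\mathcal M'$. Retracting the two halves onto $\mathcal A_j$ and $\mathcal A_j'$ makes θ true in $\mathcal F$, a contradiction. ∎

**Claim 2.** *If (a) holds, there is a finite set $K$ of keys such that, in every model, every set closed under $K$ is closed.*

*Proof.* Fix a dependency of Σ. Partition its universal variables into left, right and shared variables, so that no body atom contains both a left and a right variable. Let $g$ match the body in a model, and let $X_0$ be the set of values of the shared variables.

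For each $Z\supseteq X_0$, we obtain a body match $g_Z$ in the double over $Z$ by placing the left and right variables in their respective copies. Truth of the head under $g_Z$ persists as $Z$ grows. By (a), the head holds when $Z$ is the closure of $X_0$. Only finitely many shared elements are needed for this. So, for some finite $K$, the head holds when $Z$ consists of $X_0$ and the values of keys in $K$ at tuples from $X_0$.

For fixed $K$ this is a first-order property of the model and $g$. By compactness, one finite $K$ works for all models, matches, dependencies and partitions.

Let $X$ be closed under $K$. Every body match in the double over $X$ has the form $g_X$ with $X_0\subseteq X$, so it satisfies the head. The double is thus a model, and $X$ is closed. ∎

**Claim 3.** *If (a) holds and (b) fails, the problem is undecidable.*

*Proof.* By Claim 2, some model has distinct elements $u_0,u_1,\dots$ and an index $e$ with the following property. For all $n\ge e$, the element $u_{n+1}$ is the value of a key in $K$ at a tuple from $u_0,\dots,u_n$.

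Use fresh constants $c_0,\dots,c_e$ and fresh relation symbols. The database contains all $G(c_i,c_j)$, the facts $S(c_i,c_{i+1})$ for $i<e$, and $L(c_e)$. Each body below implicitly contains $G(v,v')$ for all universal variables $v,v'$ of its rule. This makes every rule clique-guarded.

For each key $\delta(\bar x,y)\in K$ with $|\bar x|=r$, take
$$\begin{aligned}
\top&\to B^r_\delta(u,\bar x)\vee\mathit{New}_\delta(u,\bar x),\\
\mathit{New}_\delta(u,\bar x)&\to\exists y\,\bigl(\delta(\bar x,y)\wedge S(u,y)\wedge L(y)\wedge G(y,y)\wedge G(y,z)\wedge G(z,y)\bigr).
\end{aligned}$$
For $1\le j\le r$ and $\bar x'=x_1\dots x_{j-1}$, take
$$\begin{aligned}
B^j_\delta(u,\bar x',c_0)&\to C^j_\delta(u,\bar x',c_0),\\
C^j_\delta(u,\bar x',v)\wedge S(v,v')\wedge B^j_\delta(u,\bar x',v')&\to C^j_\delta(u,\bar x',v'),\\
C^j_\delta(u,\bar x',u)&\to B^{j-1}_\delta(u,\bar x').
\end{aligned}$$
These three rules perform universal quantification along an $S$-path from $c_0$ to $u$. Finally, add $L(u)\wedge\bigwedge_{\delta\in K}B^0_\delta(u)\to\mathit{Goal}$.

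In a model falsifying $\mathit{Goal}$, consider an $S$-path from $c_0$ to some $u\in L$ on which $G$ is total. Some $\mathit{New}_\delta(u,\bar a)$ holds with $\bar a$ on the path, since otherwise the rules derive $\mathit{Goal}$. Apply the second rule with each element of the path as $z$. All the witnesses coincide because δ is a key. So the path extends, and by induction there is an infinite $S$-path from $c_0$ on which $G$ is total.

Conversely, the original model has an expansion that satisfies all these rules and falsifies $\mathit{Goal}$. Interpret $c_i$ as $u_i$, and define the new relations on $\{u_n:n\ge0\}$ as follows.

- $G$ is total, $S$ is the successor relation, and $L=\{u_n:n\ge e\}$.
- $\mathit{New}_\delta(u_n,\bar a)$ holds iff $n\ge e$ and $\delta(\bar a,u_{n+1})$.
- $B^j_\delta(u_n,\bar a)$ holds iff no extension $\bar a^+$ of $\bar a$ by elements of $u_0,\dots,u_n$ satisfies $\mathit{New}_\delta(u_n,\bar a^+)$.
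- $C^j_\delta(u,\bar a,u_i)$ holds iff $B^j_\delta(u,\bar a,u_{i'})$ holds for all $i'\le i$.

Given a two-counter machine, add the usual rules on binary predicates $P_q$, with $S$ as successor, $c_0$ as zero, and the implicit $G$-atoms as guards. Start with $P_{q_0}(c_0,c_0)$, and let the halting state imply $\mathit{Goal}$. By the two preceding paragraphs, $\mathit{Goal}$ is entailed iff the machine halts. ∎

**Claim 4.** *If (a) and (b) hold, the problem is decidable.*

*Proof.* Absorb $D$ and $\neg q$ into Γ as clique-guarded rules. We show that if $\Sigma\cup\Gamma$ has a model $\mathcal A$, which we may take to be countable, then it has a countable model of finite treewidth.

Let $r\ge1$ bound the number of variables in each dependency. A *bag* is the closure of a set consisting of the named elements and at most $r$ others. Bags have uniformly bounded size. Indeed, by Claim 2, "the closure of $\bar x$ has at least $n$ elements" is first-order, so unbounded sizes would contradict (b) by compactness.

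Form a rooted tree labelled by bags, in which each node has one child for every bag. Place a copy of $\mathcal A$ at each node, and glue it to its parent's copy along the intersection of their bags. Call the result $\mathcal B$.

Every finite rooted subtree gives a model of $\Sigma\cup\Gamma$, by induction. To add a leaf, note that the current model retracts onto the parent's copy, so the gluing set is closed in it by (R). Its double over that set is a model, by (a) and Proposition 2. The desired extension is a retract of this double. Taking the union of a chain gives $\mathcal B\models\Sigma\cup\Gamma$.

Let $\mathcal B^-$ be the substructure that keeps only the bag at each node. It has finite treewidth. Take a body match in $\mathcal B^-$, together with witnesses for the head in $\mathcal B$. The copy at a node $v$ contains at most $r$ of these elements, so some child of $v$ has a bag containing all their originals.

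Those inside the bag of $v$ are shared with that child. Those outside belong to no other copy, and we replace them by their counterparts in the child. Doing this simultaneously at all nodes preserves every fact used and fixes the body match. Hence $\mathcal B^-\models\Sigma\cup\Gamma$.

Given $w$ and a first-order sentence, it is decidable whether the sentence has a countable model of treewidth at most $w$ [Courcelle, 1989]. So satisfiability of $\Sigma\cup\Gamma$ is recursively enumerable. Unsatisfiability is recursively enumerable by completeness, and the claim follows. ∎

The "if" direction of Theorem 11 is Claim 4. The "only-if" direction follows from Claim 1 with Lemma 7, and from Claim 3. ∎
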